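# Opacity Under Partially Ordered Observations Is Undecidable Even With a Linear Gap in the Number of Global or Local Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite discrete event system whose observation sites send their recorded sequences, of unbounded length, to a coordinator at a single synchronization. Known algorithms estimate the state from any given sequences in the presence of deletions, insertions, and replacements. We ask how many such errors per event are needed to hide a secret from this estimator. With one site, the number can be computed to any precision. We prove that in general it cannot even be approximated. There are a constant $\rho>0$ and a fixed architecture, with a very large number of sites that each observe three private events, for which no algorithm distinguishes the following two cases. In the first, the system is opaque without any error. In the second, there are arbitrarily long secret strings $t$ whose records remain distinguishable from all non-secret records after $\rho|t|$ edits. Up to a constant factor, the conclusion holds for global and for local errors with arbitrary positive integer costs. It follows that inclusion of rational relations of a fixed large arity is undecidable with a linear gap in edit distance.

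## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal I$ | $\{1,\dots,m\}$, index set of observation sites (OSs) |
| $IS(t)$ | Tuple of sequences recorded along string $t$ |
| $L_S$, $L_N$ | Secret and non-secret languages |
| $d(s,t)$ | Total edit distance between the records of $s$ and $t$ |
| $\mu(G)$ | Obfuscation rate of system $G$ |
| $\mathcal T$, $\chi$ | Tile system and tiling |
| $K_r$, $U$, $V$ | Absolute constants that determine head speeds |
| $L_{\rm rd}$, $L_{\rm test}$ | Sets of rounds and of test strings |
| $H$ | Number of rounds in a secret string |
| $\ell$, $N$ | Length of a cell and number of cells in a block |

## I. Introduction

Large cyber-physical systems are seldom observed from one place. Their events are recorded at several sites, and the records may be damaged or deliberately altered before they are combined. A designer therefore needs to know how much alteration it takes to change what the records reveal.

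For discrete event systems (DESs), such questions are posed through state estimation [1]. A system is *opaque* if the estimate never certifies that its state is secret [2], [3]. A system that is not opaque may be protected by editing its output [4]. Estimation under attacks of bounded cost is treated in [5], and opacity under sensor attacks in [6].

Sun, Hadjicostis, and Li [7] consider a coordinator that receives one sequence from each observation site (OS) without knowing how the sequences interleave. They distinguish *global* errors, which act before a string is projected to the OSs, from *local* errors, which act on each projection separately. For both types they compute the error-tolerant estimate of any given tuple of sequences. They also propose using this estimate to evaluate obfuscation [7, Remark 4]. An evaluation of the whole system must cover all of its strings, and this is the question addressed here.

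If every OS has bounded memory, opacity can be verified [8]. Without that bound, opacity is an inclusion between rational relations, which is undecidable [9]; see [10], [11] for related results. However, the classical reductions rest on encodings that a single edit destroys. They leave open whether the *number of errors per event* needed to hide a secret can be approximated.

With one OS it can: the number is the per-character repair cost of Benedikt, Puppis, and Riveros [12]. Colcombet and Daviaud [13] also show that the comparison of distance automata, which is undecidable, becomes decidable once a relative tolerance is allowed. For relations, the results in [14]–[16] concern numbers of edits that are bounded independently of the length. Undecidability with a constant gap is known for probabilistic automata [17], but to our knowledge not for edit distance to rational relations.

In this paper, we show that a linear tolerance does not restore decidability. We build a system whose non-secret strings describe finitely many heads moving over one word and finding frequent violations of a tiling rule. We analyze it from two perspectives:

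1) *Arbitrary words.* If violations are rare, a majority argument extracts an exact tiling of the quadrant. Nothing needs to be assumed or proved about the structure of the word.

2) *A reference word.* Given an eventually constant tiling, we design a word that steers the heads back to their proper positions after errors. Frequent violations can then be produced only by a linear number of edits.

The contributions are as follows. First, we prove that opacity cannot be separated algorithmically from an obfuscation rate above an absolute constant, for one fixed architecture with very many OSs. Second, we transfer this result to all global and local error models of [7] with positive costs. Third, we give a network of heads of fixed size that evaluates an arbitrarily large table stored in a word, with an error tolerance independent of the table.

Several ingredients are borrowed. Restoration by majority is due to von Neumann [18]. Oscillations with widely separated periods were used to control edit distance by Feldman [19] and by Bukh, Guruswami, and Håstad [20]. Recovering a coefficient by finite differences goes back to Reed [21]. The tiling reduction and recursive inseparability are classical [22], and the alphabet reduction uses inner codes in the style of [23].

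## II. Preliminaries

### A. System Model

A system is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,Q_0)$ with a set $Q_S\subseteq Q$ of secret states. Its secret and non-secret languages are
$$L_S=\{t\mid \delta(Q_0,t)\cap Q_S\ne\emptyset\},\qquad L_N=\{t\mid \delta(Q_0,t)\setminus Q_S\ne\emptyset\}.$$
To avoid trivial cases, we assume that $L_S$ is infinite and $L_N$ is nonempty.

### B. Decentralized Observation-Based Information Processing

For $i\in\mathcal I$, site $O_i$ observes a set $\Sigma_i\subseteq\Sigma$, and $P_i$ is the natural projection onto $\Sigma_i^*$. The tuple $(\Sigma_1,\dots,\Sigma_m)$ is the *architecture*. If a synchronization follows a string $t$ and no error occurs, the coordinator receives the synchronization information state (SI-state)
$$IS(t)=(P_1(t),\dots,P_m(t)).$$

**Definition 1** (*Opacity*). System $G$ is opaque if for every $t\in L_S$ there is $s\in L_N$ with $IS(s)=IS(t)$.

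**Convention.** As in [7], we consider one synchronization step. It may follow any string, and no bound is imposed on the lengths of the records.

## III. Error Model and Its Impact on Opacity

An error relation matrix (ERM) [7] assigns a cost to each deletion, insertion, and replacement. We allow any costs in $\{1,2,\dots\}\cup\{\infty\}$. Global errors edit the sequence of observable events before it is projected, while local errors edit the sequences $P_i(t)$.

For a received tuple $\tau$ and a budget $c_u$, the estimates $\mathcal E_g^{c_u}(\tau,Q_0)$ and $\mathcal E_l^{c_u}(\tau,Q_0)$ consist of pairs $(q,c)$ with $c\le c_u$. A pair is included if errors of the respective type, of total cost $c$, can turn some string leading to $q$ into $\tau$.

Let $\operatorname{ed}$ be the unit-cost edit distance, and put
$$d(s,t)=\sum_{i\in\mathcal I}\operatorname{ed}(P_i(s),P_i(t)).$$
Cutting an optimal alignment shows that, if $x=x_1\cdots x_k$ with $k\ge1$, then every $y$ has a factorization $y=y_1\cdots y_k$ such that
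$$\sum_j\operatorname{ed}(x_j,y_j)=\operatorname{ed}(x,y).\tag{1}$$

**Definition 2** (*Obfuscation rate*). The obfuscation rate of $G$ is
$$\mu(G)=\limsup_{t\in L_S,\ |t|\to\infty}\ \frac1{|t|}\min_{s\in L_N}d(s,t).$$

**Example 1.** Let two OSs each observe a private binary alphabet. Suppose that secret strings repeatedly produce equal bits at the two OSs, and non-secret strings produce opposite bits. Complementing one record hides any secret string. A pair of all-zero records of length $n$ needs $n-O(1)$ edits. Hence $\mu(G)=1/2$. ∎

An opaque system has rate zero. The next problem only asks for opaque systems to be separated from systems that are very far from opaque.

**Problem 1** (*Opacity verification with gap $\rho$*). Given $G$, halt and answer "yes" if $G$ is opaque and "no" if $\mu(G)>\rho$. In all other cases, halt with either answer.

**Theorem 1.** There are an integer $m$ and a constant $\rho>0$ for which the following holds. Fix the architecture of $m$ OSs with pairwise disjoint sets of three events each. From any Turing machine $\mathcal M$ one can compute a system $G$ over this architecture such that

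1) if $\mathcal M$ halts and rejects the empty input, then $G$ is opaque;

2) if $\mathcal M$ halts and accepts the empty input, then $\mu(G)>\rho$.

Consequently, no algorithm solves Problem 1 for this architecture and this $\rho$.

**Corollary 1.** For the architecture and constant of Theorem 1:

1) No algorithm approximates $\mu(G)$ within additive error $\rho/2$.

2) No algorithm separates opaque systems from systems with infinitely many secret strings $t$ of the following kind. For both error types, all ERMs, every $c_u\le\rho|t|/4$, and every $\tau$ obtained from $t$ at cost at most $c_u$, the error-tolerant estimate of $\tau$ contains only secret states.

3) Given $m$-ary rational relations $R_1,R_2$ over ternary alphabets, no algorithm separates $R_1\subseteq R_2$ from the following case: infinitely many tuples of $R_1$ have total edit distance from $R_2$ greater than $\rho$ times their total length.

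Section IV constructs $G$, and Sections V and VI treat the two cases of Theorem 1. All proofs are given in the Appendix.

## IV. Construction of the System

### A. Tile Systems

A *tile system* is $\mathcal T=(A,a_0,E_h,E_v)$, where $A$ is finite, $a_0\in A$, and $E_h,E_v\subseteq A^2$. We assume $|A|\ge2$ and identify $A$ with the ring of integers modulo $|A|$.

A *tiling* is a map $\chi:\mathbb Z_{\ge0}^2\to A$ with $\chi(0,0)=a_0$ and, for all $i,j$,
$$(\chi(i,j),\chi(i+1,j))\in E_h,\qquad(\chi(i,j),\chi(i,j+1))\in E_v.$$
It is *eventually constant* if there is $J\ge1$ such that $\chi(i,j)=\chi(\min(i,J),\min(j,J))$ for all $i,j$.

**Lemma 1.** From $\mathcal M$ one can compute a tile system that has no tiling if $\mathcal M$ rejects, and has an eventually constant tiling if $\mathcal M$ accepts.

### B. Registers and Evaluators

Fix the absolute constants
$$K_{12}=10^{20},\qquad K_{r-1}=K_r^4\quad(2\le r\le12),\qquad U=K_1,\qquad V=K_1^3.$$

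A *network* is a finite set of heads moving over a common word $w$. Each letter of $w$ is a tuple, whose components are called *tracks*. All heads start at position $0$. In a *step*, each head reads the letter at its position and then advances by its *speed*, an integer in $[1,V]$. Before a step, some heads may be *reset* to position $0$.

**Definition 3** (*Register*). A register consists of a base head of speed $2U$ and a pointer head whose speed in each step is $U$ or $3U$. The two heads are reset together, at nondeterministically chosen times, at most three times in a run.

**Definition 4** (*Evaluator*). An evaluator has a type in $\{\mathsf{Eq},\mathsf{Tile},\mathsf{Zero},\mathsf{Succ}\}$ and a list of six input registers. A shorter list is completed by repeating its last entry. The heads of these registers, in order, are $g_1,\dots,g_{12}$.

- Its *internal heads* are a clock of speed $U$ and a follower $f_{S,r}$ for every $S\subseteq\{1,\dots,12\}$ and $1\le r\le12$. We write $f_{S,0}$ for the clock. The internal heads are reset exactly when some input register is reset.
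- Follower $f_{S,r}$ takes part in three *comparisons*, in which its partners are $g_r$, $g_r$, and $f_{S,r-1}$, respectively.
- For each type, each $S,r$, and each comparison $j\in\{1,2,3\}$, there are two binary tracks, one read by the follower and one by its partner. Let $\beta_j=1$ if the two heads read equal bits, and $\beta_j=0$ otherwise.
- The follower has the high speed $K_r^2U$ if $\beta_1\lor(\beta_2\land\beta_3)$ holds, and speed $1$ otherwise.
- For each type and each $S$, there is an $A$-valued label track. If $f_{S,12}$ reads $a_S$ on this track, the *output* in the current step is $\sum_S(-1)^{|S|}a_S$.

The alphabet $\Gamma$ of $w$ is the product of all these tracks. Evaluators of the same type use the same tracks but have separate internal heads.

We write $\mathsf{Tile}(X,Y)$ for the output of a $\mathsf{Tile}$ evaluator with inputs $X,Y$. The statement $\mathsf{Eq}(X,Y)$ means that an $\mathsf{Eq}$ evaluator with these inputs outputs $1$.

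A register is *free* if its pointer speed is chosen nondeterministically. It is *controlled* if that speed is $3U$ exactly when a designated evaluator, its *controller*, outputs $1$. We use two kinds of controlled registers:

- $Y=\mathsf{Zero}()$, whose controller has type $\mathsf{Zero}$ and input $Y$;
- $Y=\mathsf{Succ}(X_1,\dots,X_5)$, whose controller has type $\mathsf{Succ}$ and inputs $X_1,\dots,X_5,Y$.

### C. Tests

**Definition 5** (*Tests*). A test is one of the four networks below, together with the stated condition. Registers not declared to be controlled are free. A step in which the condition fails is an *alarm*.

(T1) Let $Z=\mathsf{Zero}()$ and $Z'=\mathsf{Zero}()$. The condition is that $\mathsf{Eq}(Z,Z')$ holds and $\mathsf{Tile}(Z,Z')=a_0$.

(T2) Let $Y=\mathsf{Succ}(X_1,\dots,X_5)$ and $Y'=\mathsf{Succ}(X_6,\dots,X_{10})$. If there is a set of eight indices such that $\mathsf{Eq}(X_i,X_j)$ holds for all $i<j$ in it, then $\mathsf{Eq}(Y,Y')$ holds.

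(T3) If $\mathsf{Eq}(X,X')$ and $\mathsf{Eq}(Y,Y')$ hold, then $\mathsf{Tile}(X,Y)=\mathsf{Tile}(X',Y')$.

(T4) Let $X^+=\mathsf{Succ}(X_1,\dots,X_5)$. If $\mathsf{Eq}(X_1,X_2)$, $\mathsf{Eq}(X_1,X_3)$, and $\mathsf{Eq}(Y,Y')$ hold, then
$$(\mathsf{Tile}(X_1,Y),\mathsf{Tile}(X^+,Y))\in E_h\quad\text{and}\quad(\mathsf{Tile}(Y,X_1),\mathsf{Tile}(Y,X^+))\in E_v.$$

A test has at most $12$ registers and $48$ evaluators, and each head is reset at most $18$ times. These numbers do not depend on $\mathcal T$.

### D. Secret and Non-Secret Behavior

We provide $19$ *data sites* for each head of the largest test. Each data site has a private copy of $\Gamma$ as its event set. We add a *timer site* and a *counter site*, with one private event each. This fixes $m$.

A *round* chooses $v\in\Gamma^V$, produces $v$ at every data site in turn, and then produces three timer events and one counter event. Let $L_{\rm rd}$ be the finite set of rounds. A string $t\in L_{\rm rd}^H$ leaves the same word $w\in\Gamma^{VH}$ at all data sites, along with $3H$ timer events and $H$ counter events. We call $w$ the *word of $t$*.

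A string of $L_{\rm test}$ selects a test and simulates any number of steps. Each head starts on the first of its $19$ sites. One step is simulated as follows.

1) Choose the resets, and switch each reset head to its next site.

2) Guess the letter read by every head, choose the free pointer speeds, and compute all other speeds and all outputs.

3) At the current site of each head, produce a string that begins with the guessed letter and has length equal to the speed of that head.

4) Produce one timer event. If the step is an alarm, also produce between $0$ and $10^4$ counter events.

After the last step, arbitrary events may be produced at the data sites. Only the selected test and the numbers of resets have to be remembered between steps, so $L_{\rm test}$ is effectively regular.

The next lemma removes the dependence of the event sets on $\mathcal T$.

**Lemma 2.** For every finite alphabet $\Gamma$ one can compute an integer $n$ and a morphism $\varphi:\Gamma^*\to\{0,1,\#\}^*$, mapping each letter to a word of length $2n$, such that
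$$\operatorname{ed}(\varphi(x),\varphi(y))\ge\frac n{3000}\operatorname{ed}(x,y)\qquad\text{for all }x,y\in\Gamma^*.$$

Apply $\varphi$ to every event, using a private copy of $\{0,1,\#\}$ at each site. The timer and counter events are treated as a fixed letter of $\Gamma$. The system $G$ is the disjoint union of two finite automata. The first generates the prefixes of $\varphi(L_{\rm rd}^*)$, and all its states are secret. The second generates the prefixes of $\varphi(L_{\rm test}L_{\rm rd})$, and none of its states is secret.

## V. Opacity in the Absence of a Tiling

On an arbitrary word, the outputs of the evaluators have no intended meaning. Nevertheless, the trajectory of a controlled register is also a possible trajectory of a free register. A trajectory generated in one test can therefore be replayed as an input of another test.

Repeating this operation yields random trajectories that stand for $0,1,2,\dots$. Test (T2) keeps their probability of disagreement from growing, and the other tests make the most likely $\mathsf{Tile}$ outputs form a tiling. This gives the following result.

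**Lemma 3.** If $\mathcal T$ has no tiling, then for every $t\in L_{\rm rd}^*$ there is $s\in L_{\rm test}$ with $IS(s)=IS(t)$.

## VI. Error Tolerance in the Presence of a Tiling

Throughout this section, $\chi$ is an eventually constant tiling with parameter $J$.

### A. Runs With Faults

In a *run with faults* on $w$, every step is either *clean* or *faulty*. Clean steps and all resets obey the rules of the network. In a faulty step, each head advances by an arbitrary integer in $[0,V]$. All positions remain in $[0,|w|]$.

**Lemma 4.** Let $t\in L_{\rm rd}^H$ have word $w$, and let $s\in L_{\rm test}$ satisfy $d(s,t)=e_0\le H/(2V)$. Then some test has a run on $w$ with at most $4H$ steps, at most $2e_0$ faulty steps, and at least $10^{-4}H-2e_0$ alarms in clean steps.

### B. The Reference Word

Put
$$z_j=10\cdot4^{J-j}\quad(0\le j\le J),\qquad B=10^{14}z_0,\qquad B'=BV/U,$$
$$D=12(B'+1),\qquad M=10^{15}DU,\qquad N=M^D.$$
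Let $\Lambda$ be a large multiple of $U$, and let $\ell$ be a power of $\Lambda$ specified below. Set $H=BN\ell/U$.

We define a letter at every position $0\le x\le VH$, and $w$ consists of the first $VH$ letters. Position $x$ lies in *cell* $c=\lfloor x/\ell\rfloor$ and in *block* $\lfloor c/N\rfloor\in\{0,\dots,B'\}$. The number of cells does not depend on $\Lambda$.

*1) Intended outputs.* For a register $X$, let $\Delta_X$ be the block of its pointer head minus the block of its base head. We say that $X$ *holds* $j$ if $|\Delta_X-z_j|\le4$. A register holds at most one value.

Let $\psi:\mathbb R\to[z_J,z_0]$ equal $z_{\min(j+1,J)}$ on $[z_j-5,z_j+5]$. Extend it linearly between these intervals and constantly beyond them. Between the intervals for $j+1$ and $j$, it rises by at most $3z_{j+1}/4$ over a length of at least $2z_{j+1}$. Hence $\psi$ is $\frac12$-Lipschitz.

Each type of evaluator is assigned a function $F(b_1,\dots,b_{12})$ of the blocks of its input heads. The function is $0$ in all cases not listed.

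| Type | Value of $F$ |
|---|---|
| $\mathsf{Eq}$ | $1$ if both inputs hold the same value |
| $\mathsf{Tile}$ | $\chi(i,j)$ if the inputs hold $i$ and $j$ |
| $\mathsf{Zero}$ | $1$ if $\Delta_Y<z_0$ |
| $\mathsf{Succ}$ | $1$ if $\Delta_Y<\psi(\operatorname{median}(\Delta_{X_1},\dots,\Delta_{X_5}))$ |

*2) Label tracks.* Fix a type. Index the $D$ lowest base-$M$ digits of an integer $\lambda\ge0$ by the pairs $(r,b)$ with $1\le r\le12$ and $0\le b\le B'$. Write $\lambda[r,b]$ for the digit and $u_{r,b}$ for its place value. Define, in the ring $A$,
$$\pi(\lambda)=\sum_{b_1,\dots,b_{12}}F(b_1,\dots,b_{12})\prod_{r=1}^{12}\lambda[r,b_r].$$
If none of these digits equals $M-1$, adding distinct place values causes no carry. The mixed difference in twelve digits then isolates one coefficient:
$$\sum_S(-1)^{|S|}\,\pi\Big(\lambda+\sum_{r\in S}u_{r,b_r}\Big)=F(b_1,\dots,b_{12}).\tag{2}$$

Each internal head *displays* an integer determined by its cell. The clock in cell $c$ displays $c\bmod N$. Follower $f_{S,r}$ in cell $c=2Ni+\nu$, where $0\le\nu<2N$, displays $\nu+u_{r,\lfloor i/K_r\rfloor}$ if $r\in S$, and $\nu$ otherwise. Throughout each cell, the label track of $S$ carries $\pi$ of the integer that $f_{S,12}$ displays there.

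*3) Comparison tracks.* If $g_r$ is in cell $c'$, put $i_r=\lfloor c'K_r/N\rfloor$. Its block is then $b_r=\lfloor i_r/K_r\rfloor$. For $f_{S,r}$ in cell $2Ni+\nu$, the three comparisons stand for the inequalities
$$i<i_r,\qquad i<i_r+1,\qquad \nu<\text{the display of }f_{S,r-1}.\tag{3}$$
Each has the form $\alpha<\alpha'$, where $\alpha$ depends only on the cell of the follower and $\alpha'$ only on the cell of its partner.

Give comparison $j$ of $f_{S,r}$ an integer offset $\sigma_{r,j}$. In each cell, the follower's track receives the *exponent* $\sigma_{r,j}-2\alpha$, and the partner's track receives $\sigma_{r,j}-2\alpha'+1$. A track with exponent $k$ carries the bit $\lfloor x/\Lambda^k\rfloor\bmod2$ at position $x$. Thus the follower sees a larger exponent than its partner if the inequality holds, and a smaller one otherwise.

Choose the offsets, independently of $\Lambda$, so that all exponents are positive. Choose them also so that the exponent ranges of different pairs $(r,j)$ are disjoint and decrease in the lexicographic order of $(r,j)$. Finally, let $\ell=\Lambda^{k^*+1}$, where $k^*$ is the largest exponent. This completes the definition of $w$.

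**Example 2.** Consider a follower that is fast exactly when one comparison bit equals $1$. If its track oscillates much faster than its partner's, half of its *distance* lies on disagreeing bits and is covered at speed $1$. It is therefore slow on average. If its track oscillates much more slowly, the partner shows an agreeing bit for a constant fraction of the *time*, and the follower is fast on average. A fixed rule on two bits thus compares integers of unbounded size. ∎

### C. Behavior of the Tests

Consider a run of a test on $w$ with at most $4H$ steps, of which $e\le H/V$ are faulty. The letter $C$ denotes absolute constants, which do not depend on $\mathcal T$, $J$, or $\Lambda$. The notation $o(\cdot)$ refers to $\Lambda\to\infty$ with the tiling fixed, uniformly over all such runs.

Fix an evaluator. The resets of its internal heads divide the run into at most $19$ *segments*. An *epoch* is a maximal interval of steps within a segment such that each input or internal head starts all these steps in the same cell. The number of epochs is bounded independently of $\Lambda$. Hence an error of $o(\ell)$ per epoch sums to $o(H)$.

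**Lemma 5.** Consider a follower during an epoch with $p$ steps, of which $e'$ are faulty.

1) If the first inequality in (3) holds, or both of the others hold, then the follower makes at least $p/12-Ce'-o(\ell)$ clean steps at high speed.

2) Otherwise it covers a distance of at most $4p+Ce'+o(\ell)$.

Each follower is therefore fast when it is behind a certain target cell and slow otherwise. When the followers are in their target cells, they read the terms of (2).

**Lemma 6.** The output of an evaluator equals $F(b_1,\dots,b_{12})$ in all but $10^{-12}H+Ce+o(H)$ steps.

**Lemma 7.** For a controlled register $Y$, the applicable statement below holds in all but $10^{-11}H+Ce+o(H)$ steps.

1) If $Y=\mathsf{Zero}()$, then $Y$ holds $0$.

2) If $Y=\mathsf{Succ}(X_1,\dots,X_5)$ and three of the $X_i$ hold the same value $j$, then $Y$ holds $\min(j+1,J)$.

**Lemma 8.** There is an absolute constant $\rho_0>0$ such that, for all sufficiently large $\Lambda$, the string $t\in L_{\rm rd}^H$ with word $w$ satisfies $d(s,t)\ge\rho_0H$ for every $s\in L_{\rm test}$.

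## VII. Discussion and Comparison With Earlier Results

Table I places Theorem 1 among the earlier results.

**Table I. Estimation and verification problems**

| Problem | Status |
|---|---|
| Error-tolerant estimate of a given SI-state | Computable [7] |
| Opacity with bounded memory at every OS | Decidable [8] |
| Obfuscation rate with one OS | Computable to any precision [12], [13] |
| Exact opacity with unbounded records | Undecidable [9], [10] |
| Opacity versus rate above $\rho$, for one large fixed architecture | Undecidable (Theorem 1) |

The algorithms of [7] can compute the worst obfuscation cost over all secret strings of any given length. By Corollary 1, no length computable from $G$ is guaranteed to reveal $\mu(G)$ within $\rho/2$. In our construction, the running time of $\mathcal M$ affects how long the revealing strings are, but not the guaranteed fraction of errors they tolerate.

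**Remark 1.** We have not optimized the constants. The construction gives $m<5\cdot10^7$ and an extremely small $\rho$. It rules out an approximation algorithm for arbitrary architectures, and makes no claim about a small number of OSs.

**Remark 2.** Opacity asks whether every secret string has a close non-secret string. Properties such as diagnosability ask instead whether some pair of strings is close. Theorem 1 does not address those properties.

## VIII. Conclusion

We have studied how many errors per event are needed to hide a secret from a coordinator that receives unbounded, partially ordered observation sequences. For one fixed architecture with many OSs, no algorithm can tell opaque systems from systems that need more than a fixed fraction of errors. The result covers global and local errors with all positive integer costs. The proof combines majority restoration on arbitrary words with a reference word that corrects the positions of the heads reading it. The least number of OSs for which approximation fails remains to be determined.

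## Appendix

### Proof of Lemma 1

Assume that $\mathcal M$ is deterministic, starts in a non-halting state, and idles after accepting. Write its configuration at time $j$ as $c_j(0)c_j(1)\cdots$, with the state attached to the scanned symbol. Here $c_j(0)$ is an end marker that is never scanned. For $i\ge1$, the symbol $c_{j+1}(i)$ is a fixed function of $c_j(i-1),c_j(i),c_j(i+1)$.

A tile is a triple of symbols that does not contain the rejecting state, together with a first-row flag and a first-column flag. The tile at $(i,j)$ is meant to carry $c_j(i),c_j(i+1),c_j(i+2)$. Tile $a_0$ is the initial triple with both flags.

Relation $E_h$ requires the triples to overlap consistently and the row flags to agree. The right tile has no column flag, and it ends in a blank if it has the row flag.

Relation $E_v$ requires the middle symbol of the upper tile to be the update of the lower triple, and the column flags to agree. The upper tile has no row flag, and it begins with the marker if it has the column flag.

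By induction on rows, any tiling is the computation table of $\mathcal M$. If $\mathcal M$ rejects, this table needs an excluded triple. If $\mathcal M$ accepts, the table is a tiling whose rows and columns eventually stop changing. ∎

### Proof of Lemma 2

Let $\kappa=10^{-3}$. For large $n$, at most $2^{n/2}$ binary words lie within edit distance $4\kappa n$ of a given word of length $n$. A greedy search therefore finds codewords $v_\gamma\in\{0,1\}^n$, $\gamma\in\Gamma$, at pairwise distance greater than $4\kappa n$. Put $\varphi(\gamma)=\#^nv_\gamma$.

Let $E=\operatorname{ed}(\varphi(x),\varphi(y))$. The case of empty $x$ is immediate. Otherwise, use (1) to split $\varphi(y)$ according to the codewords and the runs $\#^n$ of $\varphi(x)$. Call position $j$ of $x$ *good* if the piece assigned to $v_{x_j}$ has distance less than $\kappa n$ from it. At most $E/(\kappa n)$ positions are not good.

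The piece of a good position has length greater than $(1-\kappa)n$ and contains fewer than $\kappa n$ symbols $\#$. It therefore meets exactly one codeword $v_\gamma$ of $\varphi(y)$, and contains more than $(1-2\kappa)n$ of its symbols. Its distance from $v_\gamma$ is less than $3\kappa n$, so $\gamma=x_j$.

Distinct good positions give distinct occurrences, in the same order. Thus $x$ and $y$ have a common subsequence of length at least $|x|-E/(\kappa n)$. Since $|y|\le|x|+E/(2n)$, it follows that $\operatorname{ed}(x,y)\le3E/(\kappa n)$. ∎

### Proof of Lemma 3

The empty string is in $L_{\rm test}$, so let $t\in L_{\rm rd}^H$ with $H\ge1$ have word $w$. Put $\varepsilon=10^{-4}$.

Suppose first that some test has a fault-free run of $3H$ steps that stays within $w$ and has at least $\varepsilon H$ alarms. Simulate this run, letting each head produce the letters of $w$ over which it passes. Every data site receives a prefix of $w$, which can be completed to $w$ at the end. The run produces $3H$ timer events, and its alarms suffice to produce exactly $H$ counter events. This gives the required $s$.

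Now assume that no such run exists. We construct a tiling, contrary to the hypothesis.

*Step 1: Periodic trajectories.* An *orbit* is an $H$-periodic trajectory of a register, indexed by all integer times, whose resets form one residue class modulo $H$. We call this class its *phase*. There are finitely many orbits.

Given orbits for its inputs, an evaluator has a unique trajectory, since its internal heads are determined from their latest reset. This trajectory is $H$-periodic. Likewise, a phase for a controlled register and orbits for its other inputs determine an orbit of that register. Indeed, at each of its resets, both the register and the internal heads of its controller are at position $0$.

These constructions commute with shifts of time. Every head makes at most $H$ steps between resets, so it stays within $w$.

*Step 2: Alarm probabilities.* In any test, draw the orbits of the free registers independently from shift-invariant distributions. Give the controlled registers independent uniform phases. The probability of an alarm is then the same at all times. We claim that it is less than $\varepsilon$.

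For each outcome, form an ordinary run on the times $0,\dots,3H-1$. Reset each register at the three times of its phase, and let the free registers copy the speeds of their orbits. Again no head makes more than $H$ steps without a reset.

A free register agrees with its orbit from its first reset, which is before time $H$. A controlled register therefore agrees with its orbit from its second reset, which lies in $[H,2H)$. Each evaluator is reset at the latest of these times among its inputs, and agrees with its periodic trajectory from then on.

Thus the run coincides with the periodic trajectories on $[2H,3H)$. By assumption it has fewer than $\varepsilon H$ alarms there. Taking expectations proves the claim.

*Step 3: Restoration.* Let $\mathcal D_0$ be the distribution of the orbit of $\mathsf{Zero}()$ with uniform phase. Let $\mathcal D_{j+1}$ be that of $\mathsf{Succ}(X_1,\dots,X_5)$, with independent $X_i\sim\mathcal D_j$ and an independent uniform phase. All these distributions are shift-invariant.

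Evaluate all outputs at time $0$. Let $\delta_j$ be the probability that $\mathsf{Eq}(X,X')$ fails for independent $X,X'\sim\mathcal D_j$. Test (T1) gives $\delta_0\le\varepsilon$.

Apply (T2) to ten independent samples from $\mathcal D_j$. Say that a pair $a<b$ fails if $\mathsf{Eq}(X_a,X_b)$ fails. This event depends only on the two orbits, so failures of disjoint pairs are independent. There are $630$ choices of two disjoint pairs.

If no two disjoint pairs fail, then deleting the two indices of any failing pair leaves eight indices with no failing pair. The premise of (T2) then holds, as it does when no pair fails. Since $Y,Y'$ are independent samples from $\mathcal D_{j+1}$,
$$\delta_{j+1}\le630\,\delta_j^2+\varepsilon.$$
As $630(2\varepsilon)^2<\varepsilon$, induction gives $\delta_j\le2\varepsilon$ for every $j$.

*Step 4: The tiling.* Let $\chi(i,j)$ be a most likely value of $\mathsf{Tile}(X,Y)$ for independent $X\sim\mathcal D_i$ and $Y\sim\mathcal D_j$. By (T3), two independent copies of this output agree with probability at least $1-5\varepsilon$. The largest probability in a distribution is at least its collision probability. Hence the output equals $\chi(i,j)$ with probability at least $1-5\varepsilon$.

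Test (T1) now gives $\chi(0,0)=a_0$. Apply (T4) with $X_1,\dots,X_5\sim\mathcal D_i$ and $Y,Y'\sim\mathcal D_j$. With probability at least $1-\varepsilon-6\varepsilon-20\varepsilon>0$, there is no alarm, the three premises hold, and all four $\mathsf{Tile}$ outputs take their most likely values. Therefore
$$(\chi(i,j),\chi(i+1,j))\in E_h,\qquad(\chi(j,i),\chi(j,i+1))\in E_v.$$
So $\chi$ is a tiling. ∎

### Proof of Lemma 4

Fix a simulation that generates $s$. At each data site, split $P_i(s)$ into the strings produced in the individual steps, followed by the final arbitrary part. Split $w$ correspondingly by (1). Define the position of a head as the total length of the pieces of $w$ assigned to earlier steps at its current site.

If all strings produced in a step equal their pieces, then every head reads the true letter of $w$ and moves at its prescribed speed. Such a step is clean.

Otherwise the step has total edit cost $k\ge1$, and each head advances by at most $V+k$. Replace it by $k+1\le2k$ faulty steps, in each of which every head advances by at most $V$. This gives at most $2e_0$ faulty steps.

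The timer record shows that the simulation has at most $3H+e_0$ steps, so the new run has at most $3H+2e_0\le4H$. The counter record shows that there are at least $10^{-4}(H-e_0)$ alarms. At most $e_0$ of them belong to steps that are not clean. ∎

### Proof of Lemma 5

During an epoch, each head covers a distance of at most $\ell+V$. We use the following fact.

($\ast$) *Suppose that a head reads a track of exponent $k$. Restrict attention to the steps of the epoch in which a bounded number of given heads read prescribed bits on given tracks of exponent greater than $k$. In these steps, the head covers equal distances on bit $0$ and on bit $1$, up to $o(\ell)$.*

To see this, note that the selected steps form $O(\ell/\Lambda^{k+1})$ intervals. In the stretch traversed during one interval, the numbers of zeros and ones differ by at most $\Lambda^k$. Attributing each step to the bit on which it starts adds an error of $O(V)$ for each of the $O(\ell/\Lambda^k)$ bit changes and for the last step. Since $k\ge1$, the total error is $O(V\ell/\Lambda)=o(\ell)$.

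1) Suppose that inequality $j\in\{1,2\}$ holds. Then $g_r$ sees the smaller exponent in comparison $j$. Apply ($\ast$) to $g_r$, conditioning on the follower's bit. Half of the distance of $g_r$ is covered with $\beta_j=1$, up to $o(\ell)$.

The total distance of $g_r$ is at least $U(p-e')$. A clean step contributes at most $3U$, and a faulty step at most $V$. Hence at least $p/6-Ce'-o(\ell)$ clean steps have $\beta_j=1$. For $j=1$ this proves the claim.

If inequalities 2 and 3 hold, we also condition on the following bits:

- both bits of comparison 2;
- the follower's bit in comparison 3;
- if $r>1$, the six bits that determine the speed of $f_{S,r-1}$.

All of them have larger exponents than the track read by $f_{S,r-1}$ in comparison 3. By ($\ast$), that head covers equal distances with $\beta_3=0$ and with $\beta_3=1$, up to $o(\ell)$. Under the conditioning, its speed is the same in all clean steps. The two numbers of clean steps therefore differ by at most $Ve'+o(\ell)$. Summing over the conditions with $\beta_2=1$ gives at least $p/12-Ce'-o(\ell)$ clean steps with $\beta_2=\beta_3=1$.

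2) Here inequality 1 fails, and so does some inequality $j\in\{2,3\}$. In both comparisons the follower sees the smaller exponent.

Apply ($\ast$) to its track in comparison 1, conditioning on the partner's bit. Then apply ($\ast$) to its track in comparison $j$, conditioning on the other three bits of these two comparisons. A quarter of the follower's distance is covered with $\beta_1=\beta_j=0$, up to $o(\ell)$. Clean steps of this kind have speed $1$, so that quarter is at most $p+Ve'+o(\ell)$. ∎

### Proof of Lemma 6

Over the whole run, the clock and each input head cover a distance of at most
$$12UH+Ve\le13UH=13BN\ell.\tag{4}$$
In particular, each of them advances into a new block at most $13B$ times.

Fix $S$. At any step, let $\lambda_0$ be the display of the clock, and put
$$\lambda_r=\lambda_0+\sum_{j\in S,\ j\le r}u_{j,b_j}.$$
Then $\lambda_r<N+12N/M<2N$. The *target* of $f_{S,r}$ is the cell $c_r^*=2Ni_r+\lambda_{r-1}$. A follower in its target displays $\lambda_r$.

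Let $W_r$ be the number of steps that $f_{S,r}$ starts outside its target, and let $W_0=0$. We prove
$$W_r\le\frac{10^4H}{K_r}+2K_r^2W_{r-1}+Ce+o(H).\tag{5}$$

Write $x$ for the position of $f_{S,r}$ and $c$ for its cell. Call an epoch *proper* if $f_{S,r-1}$ displays $\lambda_{r-1}$ in it. The other epochs contain at most $W_{r-1}$ steps. In a proper epoch, case 1) of Lemma 5 applies if $c<c_r^*$, and case 2) applies if $c\ge c_r^*$.

*Steps behind the target.* By (4),
$$c_r^*<2N(13BK_r+1)\le28NBK_r.$$
In each segment, the follower therefore covers a distance of at most $28K_rUH+V$ in steps with $c<c_r^*$. Each step at high speed covers $K_r^2U$. By Lemma 5, the proper epochs with $c<c_r^*$ contain at most
$$12\cdot19\cdot28\,\frac H{K_r}+Ce+o(H)\tag{6}$$
steps.

*Steps ahead of the target.* A *tick* is a maximal interval within a segment on which $i_r$ is constant. Since $g_r$ advances by at least $U$ in a clean step, a tick contains at most $N\ell/(K_rU)=H/(BK_r)$ clean steps.

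Call a tick *spoiled* if the block of the clock or of some input head differs between two of its steps. By (4), at most $169B$ ticks are spoiled. They contain at most $169H/K_r$ clean steps.

Let $x_0$ be the position of the clock, and put $y=c_r^*\ell+(x_0\bmod\ell)$. Then
$$2Ni_r\ell\le y<2N(i_r+1)\ell.$$
So each value of $y$ exceeds all values from earlier ticks of the same segment. In an unspoiled tick, $y-x_0$ is constant. Hence the running maximum $\hat y$ of $y$ within a segment equals $y$ throughout every unspoiled tick.

Consider the lead $\xi=\max(0,x-\hat y)$, which is zero at the start of each segment. Within a segment, a step raises $\xi$ by at most the advance of the follower. For a step that is not the last of its epoch, we can say more:

- if $c<c_r^*$, then $\xi=0$ before and after the step;
- if $c>c_r^*$, the step is clean, and its tick is unspoiled, then $\xi$ changes by the advance of the follower minus $U$.

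Let $n_+$ count the steps of the second kind. Sum the changes of $\xi$ over each segment and use $\xi\ge0$. This shows that $Un_+$ is at most the distance covered by the follower in epochs with $c\ge c_r^*$, plus $o(H)$ for the last steps of epochs.

By Lemma 5, proper epochs contribute at most $16H+Ce+o(H)$ to this distance. The other epochs contribute at most $K_r^2UW_{r-1}+Ve$. Thus
$$n_+\le\frac{16H}U+K_r^2W_{r-1}+Ce+o(H).\tag{7}$$

Add (6), (7), the steps of epochs that are not proper, the clean steps of spoiled ticks, the faulty steps, and the last steps of epochs. Since $U\ge K_r$ and $6384+169+16<10^4$, we obtain (5).

*The output.* As $K_{r-1}=K_r^4\ge4K_r^3$, induction in (5) gives
$$W_r\le\frac{2\cdot10^4H}{K_r}+Ce+o(H).$$
Summing over the $2^{12}$ sets $S$, all heads $f_{S,12}$ are in their targets in all but $9\cdot10^{-13}H+Ce+o(H)$ steps.

At most a fraction $D/M$ of the integers in $[0,N)$ have a digit equal to $M-1$. The clock visits at most $13B+19\le32B$ blocks, counted with multiplicity. It makes at most $\ell/U$ clean steps per visit to a cell. So $\lambda_0$ has such a digit in at most $32DH/M\le10^{-13}H$ clean steps. In every remaining clean step, (2) shows that the output is $F(b_1,\dots,b_{12})$. ∎

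### Proof of Lemma 7

For a register $X$, let $h_X$ be its pointer position minus its base position, divided by $N\ell$. Then $|h_X-\Delta_X|<1$. A clean step changes $h_X$ by $\pm\theta$, where $\theta=U/(N\ell)=B/H<1/3$.

Put $y=z_0$ in case 1), and $y=\psi(\operatorname{median}(h_{X_1},\dots,h_{X_5}))$ in case 2). A clean step changes $y$ by at most $\theta/2$. Moreover, $y$ differs by at most $1/2$ from the threshold with which $F$ compares $\Delta_Y$.

Call a step *good* if it is clean and the controller outputs the value of $F$. In a good step with $|h_Y-y|\ge2$, the value $h_Y$ moves toward $y$. So $|h_Y-y|$ decreases by at least $\theta/2$.

Consider $\Phi=\max(0,|h_Y-y|-5/2)$. It has the following properties.

- A good step never raises $\Phi$, and lowers it by at least $\theta/2$ if $|h_Y-y|\ge3$.
- Any other clean step raises $\Phi$ by at most $3\theta/2$, and a faulty step raises it by at most $C\theta$.
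- Initially $\Phi\le z_0$. Each of the at most $18$ reset times raises it by at most $z_0$, because $0\le y\le z_0$ and a reset of $Y$ gives $h_Y=0$.

Let $W$ be the number of clean steps that are not good. Since $\Phi\ge0$, at most $38z_0/\theta+3W+Ce$ good steps have $|h_Y-y|\ge3$. By Lemma 6 and $B=10^{14}z_0$, we obtain $|h_Y-y|<3$ in all but $10^{-11}H+Ce+o(H)$ steps.

In such a step $|\Delta_Y-y|<4$, which proves 1). If three inputs hold $j$, then the median of the five values $h_{X_i}$ lies in $[z_j-5,z_j+5]$. Hence $y=z_{\min(j+1,J)}$, which proves 2). ∎

### Proof of Lemma 8

Consider a clean step in which all evaluators output their intended values and all controlled registers satisfy Lemma 7. We check that it is not an alarm.

- In (T1), both registers hold $0$, and $\chi(0,0)=a_0$.
- In (T2), the premise says that eight inputs hold a common value $j$. Each group of five contains at least three of them, so $Y$ and $Y'$ both hold $\min(j+1,J)$.
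- In (T3), the premise makes both outputs the same entry of $\chi$.
- In (T4), the premise says that $X_1,X_2,X_3$ hold some $i$ and that $Y$ holds some $j$. Then $X^+$ holds $\min(i+1,J)$. By eventual constancy, the four outputs are $\chi(i,j)$, $\chi(i+1,j)$, $\chi(j,i)$, and $\chi(j,i+1)$, which satisfy the condition.

A test has at most $48$ evaluators and two controlled registers. By Lemmas 6 and 7, at most $10^{-10}H+Ce+o(H)$ clean steps are alarms.

Suppose now that $s\in L_{\rm test}$ has $d(s,t)=e_0\le H/(2V)$. Lemma 4 gives a run with $e\le2e_0\le H/V$, and hence
$$10^{-4}H-2e_0\le10^{-10}H+2Ce_0+o(H).$$
For large $\Lambda$, this forces $e_0\ge10^{-5}H/(C+1)$. The claim holds with $\rho_0=\min\{1/(2V),\,10^{-5}/(C+1)\}$. ∎

### Proof of Theorem 1

Construct $\mathcal T$ by Lemma 1 and $G$ as in Section IV. The construction uses neither a tiling nor $J$, so it is effective.

Suppose that $\mathcal M$ rejects. Every secret string has the form $\varphi(t)t'$, where $t\in L_{\rm rd}^*$ and $t'$ is a prefix of an encoded round. Take $s$ from Lemma 3. Then $\varphi(s)t'$ is non-secret and has the same SI-state. So $G$ is opaque.

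Suppose that $\mathcal M$ accepts, and take $t$ from Lemma 8. Every non-secret string has the form $\varphi(s)s'$ with $s\in L_{\rm test}$, where $s'$ is a prefix of the encoding of one step, one data event, or one round. Thus $|s'|$ is bounded independently of $\Lambda$. By Lemmas 2 and 8,
$$d(\varphi(s)s',\varphi(t))\ge\frac{n\rho_0H}{3000}-o(H).$$
Also $|\varphi(t)|=2n|t|\le2nmVH$. Letting $\Lambda\to\infty$ gives $\mu(G)\ge\rho_0/(6000mV)$. Any positive rational $\rho$ below this absolute constant satisfies 2).

The machines that accept the empty input and those that reject it are recursively inseparable [22]. That is, no decidable set contains all of the former and none of the latter. An algorithm for Problem 1 would provide such a set. ∎

### Proof of Corollary 1

1) An approximation within $\rho/2$ is at most $\rho/2$ for an opaque system, and exceeds $\rho/2$ if $\mu(G)>\rho$. It would therefore solve Problem 1.

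2) If $\mu(G)>\rho$, then infinitely many $t\in L_S$ satisfy $d(s,t)>\rho|t|$ for all $s\in L_N$. A local error is one edit of one record. Since the event sets are disjoint, a global error causes at most two edits of records.

Each error costs at least $1$, so $\tau$ is within $2c_u$ edits of $IS(t)$. If the estimate of $\tau$ contained a non-secret state, then $\tau$ would also be within $2c_u$ edits of $IS(s)$ for some $s\in L_N$. This would give $d(s,t)\le4c_u\le\rho|t|$, a contradiction. Hence every system with $\mu(G)>\rho$ has the stated property, and Theorem 1 applies.

3) The relations $IS(L_S)$ and $IS(L_N)$ are morphic images of regular languages, so they are effectively rational. Opacity is the inclusion of the first in the second. In the constructed systems every event is observed by exactly one OS, so the total length of $IS(t)$ is $|t|$. Theorem 1 gives the claim. ∎

## References

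[1] C. N. Hadjicostis, *Estimation and Inference in Discrete Event Systems*. Springer, 2020.

[2] A. Saboori and C. N. Hadjicostis, "Notions of security and opacity in discrete event systems," in *Proc. IEEE Conf. Decision and Control*, 2007.

[3] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[4] Y. Ji, Y.-C. Wu, and S. Lafortune, "Enforcement of opacity by public and private insertion functions," *Automatica*, vol. 93, 2018.

[5] Y. Li, C. N. Hadjicostis, N. Wu, and Z. Li, "Error- and tamper-tolerant state estimation for discrete event systems under cost constraints," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] S. Zheng, Y. Liu, S. Shu, and F. Lin, "Opacity of discrete event systems under sensor attacks," arXiv:2611.13053, 2026.

[7] D. Sun, C. N. Hadjicostis, and Z. Li, "Global and local error-tolerant decentralized state estimation under partially ordered observations," arXiv:2401.09110, 2024.

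[8] D. Sun, C. N. Hadjicostis, and Z. Li, "Decentralized state estimation and opacity verification based on partially ordered observation sequences," arXiv:2502.10367, 2025.

[9] P. C. Fischer and A. L. Rosenberg, "Multitape one-way nonwriting automata," *J. Comput. Syst. Sci.*, vol. 2, 1968.

[10] IJ. J. Aalbersberg and H. J. Hoogeboom, "Characterizations of the decidability of some problems for regular trace languages," *Math. Syst. Theory*, vol. 22, 1989.

[11] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Inf. Process. Lett.*, vol. 90, 2004.

[12] M. Benedikt, G. Puppis, and C. Riveros, "The per-character cost of repairing word languages," *Theor. Comput. Sci.*, vol. 539, 2014.

[13] T. Colcombet and L. Daviaud, "Approximate comparison of distance automata," in *Proc. STACS*, 2013.

[14] C. Choffrut and G. Pighizzini, "Distances between languages and reflexivity of relations," *Theor. Comput. Sci.*, vol. 286, 2002.

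[15] C. Aiswarya, A. Manuel, and S. Sunny, "Edit distance of finite state transducers," arXiv:2404.16518, 2024.

[16] E. Filiot, I. Jecker, K. Madnani, and S. Sunny, "Approximate problems for finite transducers," arXiv:2504.17299, 2025.

[17] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," in *Proc. FOCS*, 1989.

[18] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton Univ. Press, 1956.

[19] J. Feldman, "New K-automorphisms and a problem of Kakutani," *Israel J. Math.*, vol. 24, 1976.

[20] B. Bukh, V. Guruswami, and J. Håstad, "An improved bound on the fraction of correctable deletions," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[21] I. S. Reed, "A class of multiple-error-correcting codes and the decoding scheme," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, 1954.

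[22] E. Börger, E. Grädel, and Y. Gurevich, *The Classical Decision Problem*. Springer, 1997.

[23] L. J. Schulman and D. Zuckerman, "Asymptotically good codes correcting insertions, deletions, and transpositions," *IEEE Trans. Inf. Theory*, vol. 45, 1999.
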